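\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathbb U}
\newcommand{\Oo}{\mathcal O}
\newcommand{\J}{\mathcal J}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ord}{\mathrm{ord}}

\title[Exact relaxation for the stochastic LLB equation]{Optimal Control of the Stochastic Landau--Lifshitz--Bloch Equation: Exact Relaxation and a Relaxation Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Landau--Lifshitz--Bloch equation, Young measures, optimal control, relaxation gap}

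\begin{document}

\begin{abstract}
We study the controlled stochastic Landau--Lifshitz--Bloch equation in dimensions $d=1,2,3$, with $H^1$ initial data and solutions that satisfy an energy inequality. Gokhale and Manna obtained a relaxed optimal control when the running cost dominates the fourth power of a function that bounds the control operator. We show that any power $p>2$ suffices if the terminal cost is weakly lower semicontinuous. We then compare the relaxed problem with the original one. Suppose that the control operator is Lipschitz in the state and $L^r$-valued, with $r\ge2$ and $2/p+d/r<2$, and that the costs are continuous in the state and satisfy a growth bound. Then the relaxed minimum equals the infimum over ordinary controls in the weak formulation. No smallness is required. For $d=3$ the condition on the exponents is sharp up to the borderline case. Whenever $2/p+3/r>2$, we construct a noise-free example, with a time-dependent control operator and two control values, in which the two optimal values differ.
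\end{abstract}
\maketitle

\section{Introduction}

In heat-assisted magnetic recording, a bit is written by heating the medium and steering its magnetization with an applied field. At such temperatures the length of the magnetization varies, and Garanin \cite{Gar} proposed the Landau--Lifshitz--Bloch (LLB) equation to describe this regime. Thermal fluctuations are modelled by a random field. With all physical constants equal to $1$, the controlled equation on a domain $\Oo\subset\R^d$ is
\begin{equation}\label{orig}
dm=\big[\Delta m+m\times\Delta m-(1+|m|^2)m+L(t,m,u(t))\big]dt+(m\times h+h)\circ dW,
\end{equation}
with Neumann boundary conditions and $m(0)=m_0$. Here $W$ is a real Wiener process, $u$ is the control and $L$ is the control operator. The aim is to minimize
\begin{equation}\label{origcost}
\E\Big[\int_0^TF(t,m(t),u(t))\,dt+\Psi(m(T))\Big].
\end{equation}

Le \cite{Le} constructed weak solutions of the deterministic LLB equation. Brze\'zniak, Goldys and Le \cite{BGL} constructed martingale solutions for $d\le3$ and proved pathwise uniqueness for $d\le2$. In three dimensions, the results on regular solutions in \cite{LST,PS,Soe} are local in time or need small data.

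Without convexity, \eqref{origcost} need not attain its infimum. One therefore relaxes the problem by allowing measure-valued controls; see \cite{EK,BS} for stochastic equations. The work closest to ours is that of Gokhale and Manna \cite{GM}. They bound $L$ by a function $\kappa$ of the control, assume $F\ge c\kappa^4$, and obtain a relaxed optimal control \cite[Theorem 4.4]{GM}. Gokhale \cite{Go} treats jump noise under the same quartic condition. Patnaik and Sakthivel \cite{PS} derive optimality conditions for a deterministic problem, with small data when $d=3$.

The results of \cite{GM,Go} do not say whether the relaxed minimum is the value of the problem \eqref{orig}--\eqref{origcost}. The classical way to identify the two values is the chattering lemma \cite{EK}, which relies on uniqueness for the state equation. Pli\'s \cite{Pl} showed that relaxation can fail for ordinary differential equations without uniqueness.

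We assume $F\ge c\kappa^p$ with $p>2$, and we let $\kappa$ bound $L$ in $L^r$ for some $r\ge2$. Our results are the following.
\begin{enumerate}
\item A relaxed optimal control exists for every $p>2$ (Theorem \ref{thm:opt}). The terminal cost must be weakly lower semicontinuous on $H^1$, or just lower semicontinuous if $2/p+d/r<2$.
\item Let $2/p+d/r<2$, let $L$ be Lipschitz in the state, and let the costs be continuous in the state with the growth (F2) below. Then every relaxed solution is a limit of ordinary ones, and the costs converge (Theorem \ref{thm:exact}). This holds for all $m_0\in H^1$, and uniqueness from the initial time is not needed.
\item If $d=3$ and $2/p+3/r>2$, there is an example with $h=0$ that satisfies all the other hypotheses of (2) and has a relaxation gap (Theorem \ref{thm:gap}).
\end{enumerate}
For $L^2$-valued control operators in three dimensions, the threshold for exact relaxation is therefore $p=4$. We do not decide whether relaxation is exact on the borderline $2/p+3/r=2$. Controls are understood in the weak sense, so the probability space is part of the choice, and solutions are required to satisfy an energy inequality. Remarks \ref{rem:GM} and \ref{rem:E} compare this setting with that of \cite{GM}.

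Several ideas in the proofs come from elsewhere. The Baire category method for differential inclusions is due to Cellina \cite{Ce} and to De Blasi and Pianigiani \cite{DP}. Our continuity proof combines the Doss--Sussmann transformation, used for the Landau--Lifshitz--Gilbert equation in \cite{GLT}, with the subsolution idea of \cite{Ca,GS} and the blow-up method of \cite{GG}. The weight in the uniqueness proof is in the spirit of \cite{JK}. The counterexample joins the mechanism of Pli\'s with that of unstable self-similar profiles \cite{JS,ABC}. Our profile is modelled on the Minnaert resonance of a small high-contrast inclusion \cite{Am}.

Section \ref{s:pre} collects preliminaries, Section \ref{s:rel} gives the relaxed equation and the assumptions, and Section \ref{s:main} states the results. They are proved in Sections \ref{s:sol}--\ref{s:gap}. Appendix \ref{s:app} proves continuity and pathwise uniqueness for positive times, and uses nothing from those sections.

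\section{Notation and Preliminaries}\label{s:pre}

Fix a smooth bounded connected domain $\Oo\subset\R^d$, $d\le3$, a time $T>0$, an exponent $p>2$, and $\R^3$-valued functions $h\in W^{2,\infty}$ and $m_0\in H^1$. The norm and inner product of $L^2$ are $\|\cdot\|$ and $\ip\cdot\cdot$. Put
\[
H^2_N=\{m\in H^2:\partial_\nu m=0\},\qquad X_T=C([0,T];L^2)\cap L^2(0,T;H^1).
\]

The control set $\U$ is a compact metric space; Remark \ref{rem:Sus} covers Suslin spaces. Let $\mathcal Y$ be the set of Young measures $\lambda(dv,dt)=q_t(dv)\,dt$ on $\U\times[0,T]$, where $q_t\in\mathcal P(\U)$. It is a compact metric space under weak convergence. A \emph{relaxed control} is a progressively measurable $\mathcal P(\U)$-valued process $q$, which we identify with its random Young measure $\lambda$. It is \emph{ordinary} if $q_t$ is a Dirac mass $\delta_{u(t)}$ for a.e.\ $(t,\omega)$.

\begin{lemma}[\cite{Bal,CRV}]\label{lem:lsc}
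Let $\mathsf E$ be a Polish space. Let $g:[0,T]\times\mathsf E\times\U\to[0,\infty]$ be Borel and lower semicontinuous in its last two variables. If $m_n\to m$ in measure as maps $[0,T]\to\mathsf E$, and $\lambda_n\to\lambda$ in $\mathcal Y$, then
\[
\int g(t,m(t),v)\,d\lambda\le\liminf_n\int g(t,m_n(t),v)\,d\lambda_n .
\]
\end{lemma}

\begin{lemma}\label{lem:si}
Let $W_n,W$ be Wiener processes, each for its own filtration, and let $g_n,g$ be progressively measurable for the corresponding filtrations. Suppose that $W_n\to W$ in $C[0,T]$ and $g_n\to g$ in $L^2(0,T)$, in probability. Then $\int_0^\cdot g_n\,dW_n\to\int_0^\cdot g\,dW$ in $C[0,T]$ in probability.
\end{lemma}

\begin{proof}
For the averages $g_n^\varepsilon(t)=\varepsilon^{-1}\int_{(t-\varepsilon)_+}^tg_n$, the assertion follows by integration by parts. The error is controlled by
\[
\mathbb P\Big(\sup_t\Big|\int_0^t(g_n-g_n^\varepsilon)\,dW_n\Big|>a\Big)\le \frac{4b}{a^2}+\mathbb P\big(\|g_n-g_n^\varepsilon\|^2_{L^2(0,T)}>b\big),
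\]
and by the same bound for $g$. Let $n\to\infty$, then $\varepsilon\to0$, then $b\to0$.
\end{proof}

Let $S(t)$ be the Neumann heat semigroup, with kernel $\Gamma$. For $0<t\le T$ and $1\le s\le\infty$ one has (see \cite{GSC,Wa})
\begin{equation}\label{heat}
\begin{gathered}
\Gamma(t,x,x')\ge c\,t^{-d/2}e^{-|x-x'|^2/(ct)},\\
\|S(t)\|_{L^s\to L^\infty}\le Ct^{-d/(2s)},\qquad \|\nabla S(t)\|_{L^\infty\to L^\infty}\le Ct^{-1/2}.
\end{gathered}
\end{equation}

\section{The Relaxed Equation}\label{s:rel}

In It\^o form, the relaxed equation is
\begin{equation}\label{eq}
\begin{aligned}
m(t)=m_0&+\int_0^t\Big[\Delta m+m\times\Delta m-(1+|m|^2)m+f+\tfrac12(m\times h)\times h\Big]ds\\
&+\int_0^t(m\times h+h)\,dW,
\end{aligned}
\end{equation}
with the force
\begin{equation}\label{force}
f(t)=\int_\U L(t,m(t),v)\,q_t(dv).
\end{equation}
For an ordinary control this is \eqref{orig}.

Let $\kappa:[0,T]\times\U\to[1,\infty]$ be Borel and lower semicontinuous in $v$. Let $L:[0,T]\times L^2\times\U\to L^2$ be Borel. Each theorem specifies which of the following conditions it uses.

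\begin{assumption}[Control operator]\hfill
\begin{itemize}
\item[(L1)] $\|L(t,m,v)\|\le\kappa(t,v)(1+\|m\|)$. For all $t$ and $R$, the map $L(t,\cdot,\cdot)$ is continuous on $L^2\times\{\kappa(t,\cdot)\le R\}$.
\item[(L2)] $\|L(t,m,v)-L(t,m',v)\|\le\kappa(t,v)\|m-m'\|$.
\item[(L3)] For a given $r\in[2,\infty)$ and all $m\in H^1$, $\|L(t,m,v)\|_{L^r}\le\kappa(t,v)(1+\|m\|_{H^1})$.
\end{itemize}
\end{assumption}

We call the problem \emph{subcritical} if (L3) holds with
\begin{equation}\label{sub}
\frac2p+\frac dr<2 .
\end{equation}
Condition (L1) implies (L3) with $r=2$. So under (L1) the problem is always subcritical if $d\le2$, and also if $d=3$ and $p>4$.

\begin{assumption}[Cost functional]\hfill
\begin{itemize}
\item[(F1)] $F:[0,T]\times H^1\times\U\to[0,\infty]$ is Borel and lower semicontinuous in $(m,v)$, and $F\ge c\kappa^p$ with $c>0$. The function $\Psi:H^1\to[0,\infty]$ is lower semicontinuous.
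\item[(F2)] $\Psi$ is continuous on $H^1$, and so is $F(t,\cdot,v)$ whenever $\kappa(t,v)<\infty$. Moreover,
\[
F(t,m,v)\le C\big(\kappa(t,v)^p+\|m\|_{H^1}^{p/2}\big),\qquad \Psi(m)\le C\big(1+\|m\|_{H^1}^{p/2}\big).
\]
\end{itemize}
\end{assumption}

For $p\ge4$, (F2) allows quadratic tracking costs.

\begin{remark}[Suslin control sets]\label{rem:Sus}
Let $\U_0$ be a metrizable Suslin space, and let $\kappa(t,\cdot)$ have compact sublevel sets in $\U_0$, as in \cite{GM}. Embed $\U_0$ in a compact metric space $\U$ and put $\kappa=\infty$ outside $\U_0$. Put $F=\infty$ and $L=0$ wherever $\kappa=\infty$. Compactness of the sublevel sets and the bound $F\ge c\kappa^p$ preserve lower semicontinuity.

The extended $\kappa$ is the increasing limit of $j\wedge\inf_{v'\in\U_0}(\kappa(t,v')+j\operatorname{dist}(v,v'))$. These functions are continuous in $v$, and they are Lebesgue measurable in $t$ by the projection theorem. So all the extended data are Borel after a null set of times is discarded. Controls of finite cost are carried by $\U_0$.
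\end{remark}

\begin{remark}[Particular examples]\label{rem:GM}\hfill
\begin{enumerate}
\item Adding the control to the effective field gives $L(m,v)=m\times v+v$. Take $\U_0=L^2$ and $\kappa=C(1+\|v\|_{H^2})$. Then (L1)--(L3) hold with $r=6$, so the problem is subcritical for every $p>2$.
\item In \cite[Assumption 3.1]{GM}, $L$ does not depend on time and $\kappa^4$ is integrable against \emph{every} Young measure. Testing with $\sum_j2^{-j}\delta_{v_j}$ shows that $\sup_v\operatorname{ess\,inf}_t\kappa(t,v)<\infty$, and hence that $\|L(m,v)\|\le C\|m\|$. Our bounds on $L$ and our lower bound on $F$ then hold for $C(1+\kappa)^{1/2}$ and $F+1$, with $p=8$. This case is subcritical.
\item One may instead read that integrability as a restriction on the controls, which gives $p=4$ and $r=2$. For $d=3$ this is the borderline case. It becomes subcritical if the target space of $L$ in \cite{GM} embeds in some $L^r$ with $r>2$.
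\end{enumerate}
\end{remark}

\section{Definitions and Statements of the Main Results}\label{s:main}

For a state $m$ and a relaxed control $q$, put
\begin{gather*}
\ell(t)=\int_\U\|L(t,m(t),v)\|^2q_t(dv),\qquad M(t)=2\int_0^t\ip{\nabla m}{m\times\nabla h+\nabla h}\,dW,\\
G(m)=\ip{\nabla m}{\nabla((m\times h)\times h)}+\|\nabla(m\times h+h)\|^2 .
\end{gather*}
The terms $\pm\|\nabla m\times h\|^2$ in $G$ cancel, so
\begin{equation}\label{G}
|G(m)|\le C(1+\|m\|)(1+\|m\|_{H^1}).
\end{equation}

\begin{definition}\label{def:adm}
A tuple $\pi=(\Omega,\mathcal F,\mathbb F,\mathbb P,m,\lambda,W)$ is \emph{admissible} if the following hold.
\begin{enumerate}
\item The filtered space satisfies the usual conditions, and $W$ is a real $\mathbb F$-Wiener process.
\item $\lambda$ is a relaxed control with $K(\pi):=\E\int\kappa^p\,d\lambda<\infty$.
\item $m$ is adapted and solves \eqref{eq}--\eqref{force}. Almost surely,
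\begin{equation}\label{class}
m\in C([0,T];L^2)\cap L^\infty(0,T;H^1)\cap L^2(0,T;H^2_N).
\end{equation}
\item Almost surely, for $s=0$ and for a.e.\ $s\in(0,T)$, and for all $t\in[s,T]$,
\begin{equation}\label{EI}
\|\nabla m(t)\|^2+\int_s^t\|\Delta m\|^2\le\|\nabla m(s)\|^2+\int_s^t(\ell+G(m))+M(t)-M(s).
\end{equation}
\end{enumerate}
The \emph{law} of $\pi$ is the law of $(m,\lambda,W)$ on $\mathcal Z=X_T\times\mathcal Y\times C[0,T]$. Its cost is
\[
\J(\pi)=\E\Big[\int F(t,m(t),v)\,\lambda(dv,dt)+\Psi(m(T))\Big].
\]
Let $\Lambda$ be the infimum of $\J$ over all admissible tuples, and $\Lambda_\ord$ the infimum over those whose control is ordinary.
\end{definition}

Agmon's inequality gives $\|m\times\Delta m\|\le C\|m\|_{H^1}^{1/2}\|m\|_{H^2}^{3/2}$. So under (L1) the drift in \eqref{eq} belongs to $L^{4/3}(0,T;L^2)$, and the equation holds in $L^2$.

\begin{remark}\label{rem:E}
Condition (4) is not part of the definition in \cite{GM}. The proof there does use the resulting $H^1$ bound for admissible solutions \cite[Lemma 6.1]{GM}. For unbounded solutions in three dimensions, we do not know how to deduce that bound from the equation.

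If $m$ is bounded on $[0,T]\times\Oo$, the drift lies in $L^2(0,T;L^2)$, and \eqref{EI} follows from the It\^o formula of \cite{KR}. By Proposition \ref{prop:cont}, condition (4) is therefore automatic for subcritical problems with $m_0\in L^\infty$. For $p\ge4$, the moment conditions of \cite{GM} follow from Lemma \ref{lem:mom}.
\end{remark}

\begin{theorem}[Existence of a solution]\label{thm:sol}
Assume (L1) and (L2). Let $\lambda$ be a relaxed control with $\E\int\kappa^p\,d\lambda<\infty$, on a filtered space carrying a Wiener process $W$. Then there is an admissible tuple whose control and Wiener process have the joint law of $(\lambda,W)$.
\end{theorem}

\begin{theorem}[Existence of a relaxed optimal control]\label{thm:opt}
Let $p>2$ and assume (L1) and (F1). Suppose that $\Psi$ is sequentially weakly lower semicontinuous on $H^1$, or that the problem is subcritical. If $\Lambda<\infty$, then $\J(\pi)=\Lambda$ for some admissible $\pi$.
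\end{theorem}

\begin{theorem}[Exact relaxation]\label{thm:exact}
Assume (L1), (L2), (F1) and (F2), and let the problem be subcritical. For every admissible $\pi$ there are admissible tuples $\pi_n$ with ordinary controls such that the laws of $\pi_n$ converge to that of $\pi$ and $\J(\pi_n)\to\J(\pi)$. In particular, $\Lambda_\ord=\Lambda$.
\end{theorem}

\begin{theorem}[A relaxation gap]\label{thm:gap}
Let $d=3$, $p>2$, $r\ge2$ and $2/p+3/r>2$. Take $h=0$, $m_0=e_3$ and $\U=\{-1,1\}$. There are $\kappa,L,F,\Psi$ satisfying (L1)--(L3), (F1) and (F2) such that $\Lambda$ is finite and attained, and
\[
\Lambda_\ord=\Lambda+1 .
\]
\end{theorem}

\section{Existence of a Solution for the Relaxed Control Problem}\label{s:sol}

Condition (L1) is in force in this section. We first prove bounds and a compactness result for admissible tuples. We then apply the same arguments to Faedo--Galerkin approximations.

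\subsection{Uniform energy estimates}

Put $a=2p(p-1)/(3p-2)$. Then $a>p/2>1$ and $2/a=1/(p-1)+2/p$.

\begin{lemma}\label{lem:mom}
Every admissible $\pi$ satisfies
\[
\E\sup_t\|m(t)\|^{2(p-1)}+\E\Big(\sup_t\|m(t)\|_{H^1}^2+\int_0^T\|m\|_{H^2}^2\Big)^{a/2}\le C(1+K(\pi)).
\]
\end{lemma}

\begin{proof}
Let $z=1+\|m\|^2$, $z_*=\sup_tz$ and $k(t)=\int\kappa(t,v)\,q_t(dv)\ge1$. By It\^o's formula,
\begin{align*}
dz&=\big[-2\|m\|_{H^1}^2-2\|m\|_{L^4}^4+2\ip fm+\|h\|^2\big]dt+2\ip mh\,dW\\
&\le(-cz^2+Ckz)\,dt+2\ip mh\,dW .
\end{align*}
A second application, with Young's inequality, gives $dz^{p-1}\le Ck^p\,dt+dN$. Here $N$ is a local martingale with $d\langle N\rangle\le Cz^{2p-3}dt$. Stop when $z$ reaches a given level. The Burkholder--Davis--Gundy (BDG) inequality bounds $\E\sup|N|$ by $C\E z_*^{p-3/2}$, which can be absorbed. After removing the stopping we get $\E z_*^{p-1}\le C(1+K)$.

By (L1), $\int_0^T\ell\le2z_*\int\kappa^2d\lambda$. The choice of $a$ and Young's inequality give
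\[
\E\Big(\int_0^T\ell\Big)^{a/2}\le C\,\E\Big[z_*^{p-1}+\Big(\int\kappa^2d\lambda\Big)^{p/2}\Big]\le C(1+K).
\]
Consider the continuous increasing process
\[
\Xi(t)=\|\nabla m_0\|^2+\int_0^t(\ell+|G(m)|)+\sup_{s\le t}|M(s)| .
\]
By \eqref{EI}, it dominates $\|\nabla m(t)\|^2+\int_0^t\|\Delta m\|^2$. Hence $|G(m)|\le C(z+(z\Xi)^{1/2})$ and $d\langle M\rangle\le Cz\Xi\,dt$. Let $\tau\le T$ be the time at which $\Xi$ reaches a given level. Since $a/2\le p-1$, BDG gives
\[
\E\,\Xi(\tau)^{a/2}\le C(1+K)+C\,\E\big(z_*\Xi(\tau)\big)^{a/4}.
\]
Young's inequality absorbs the factor $\Xi(\tau)$ on the right. Let the level tend to infinity and use $\|m\|_{H^2}\le C(\|m\|+\|\Delta m\|)$.
\end{proof}

\subsection{Compactness and convergence}

\begin{proposition}\label{prop:comp}
Let $\pi_n$ be admissible, with $\sup_nK(\pi_n)<\infty$.
\begin{enumerate}
\item The laws of $\pi_n$ are tight on $\mathcal Z$.
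\item Every limit is the law of an admissible tuple. If several pairs of states and controls are driven by the same Wiener process, their joint limits are admissible on a common filtered space.
\item Suppose that the problem is subcritical and that $(m_n,\lambda_n,W_n)\to(m,\lambda,W)$ a.s.\ in $\mathcal Z$. Then $m_n(T)\to m(T)$ in $H^1$ in probability.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) By Lemma \ref{lem:mom}, the drifts are bounded in probability in $L^{4/3}(0,T;L^2)$. Their time integrals are therefore bounded in probability in $C^{1/4}([0,T];L^2)$. So are the stochastic integrals, by Kolmogorov's criterion after stopping when $\|m_n\|$ is large. Bounded subsets of
\[
C^{1/4}([0,T];L^2)\cap L^\infty(0,T;H^1)\cap L^2(0,T;H^2)
\]
are relatively compact in $X_T$, by the Arzel\`a--Ascoli theorem and interpolation. The space $\mathcal Y$ is compact, and the law of $W_n$ is fixed.

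(2) By Skorohod's theorem we may assume a.s.\ convergence. The copies of $\pi_n$ are admissible for their augmented natural filtrations. The increment $W_n(t)-W_n(s)$ is independent of the restriction of $(m_n,\lambda_n,W_n)$ to $[0,s]$. Restriction is continuous, so the same holds in the limit. Thus $W$ is a Wiener process for the augmented filtration of the limit. This argument applies equally to several pairs. Limits of backward time averages give a progressively measurable disintegration $q$ of $\lambda$. Lemma \ref{lem:lsc} and Fatou's lemma give $\E\int\kappa^pd\lambda<\infty$.

Lemma \ref{lem:si} applies to $M_n$, and to the stochastic integral in \eqref{eq} tested with any Neumann eigenfunction $\varphi$. Pass to a subsequence along which all of these converge uniformly, a.s. The variables
\[
N_n=\sup_t\|m_n\|_{H^1}+\|m_n\|_{L^2(0,T;H^2)}+\int\kappa^pd\lambda_n
\]
have bounded expectations, so $\liminf N_n<\infty$ a.s. Fix such an $\omega$ and a subsequence on which $N_n$ is bounded. Then $m$ satisfies \eqref{class}, $m_n\rightharpoonup m$ in $L^2(0,T;H^2)$, and $m_n\to m$ in $C([0,T];L^3)$.

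We claim that, for all $s\le t$,
\begin{equation}\label{Lconv}
\int_s^t\ip{f_n}\varphi\to\int_s^t\ip f\varphi,\qquad\int_s^t\ell_n\to\int_s^t\ell .
\end{equation}
Let $\mathsf E$ be a closed ball in $L^2$ that contains the values of all $m_n$. Let $g$ be $1_{[s,t]}\ip L\varphi$ or $1_{[s,t]}\|L\|^2$, so that $|g|\le C\kappa^2$ on $\mathsf E$. Since $p>2$, the function $\pm g+\varepsilon\kappa^p+C_\varepsilon$ is nonnegative for a suitable $C_\varepsilon$. We give it the value $\infty$ where $\kappa=\infty$. It is lower semicontinuous by (L1), because $\kappa$ is bounded on each of its sublevel sets. Apply Lemma \ref{lem:lsc} with both signs and let $\varepsilon\to0$. This proves \eqref{Lconv}.

We can now pass to the limit in \eqref{eq}, tested with $\varphi$. Along a further subsequence, $\|\nabla m_n(s)\|\to\|\nabla m(s)\|$ for a.e.\ $s$, and this also holds at $s=0$. Moreover, $G(m_n)\to G(m)$ in $L^1(0,T)$. So the right side of \eqref{EI} converges. The left side is lower semicontinuous, and \eqref{EI} holds in the limit.

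(3) Averaging \eqref{EI} over $s\in(T-\eta,T)$ gives
\[
\|\nabla m_n(T)\|^2\le\frac1\eta\int_{T-\eta}^T\|\nabla m_n\|^2+\int_{T-\eta}^T(\ell_n+|G(m_n)|)+\sup_{T-\eta\le s\le T}|M_n(T)-M_n(s)| .
\]
We have $\int_{T-\eta}^T\ell_n\le2(1+\sup_t\|m_n\|^2)\,\eta^{1-2/p}(\int\kappa^pd\lambda_n)^{2/p}$. By Lemma \ref{lem:mom} and \eqref{G}, the last two terms therefore tend to zero in probability as $\eta\to0$, uniformly in $n$.

By (L3), $f\in L^p(0,T;L^r)$ a.s., so Proposition \ref{prop:cont} gives $m\in C((0,T];H^1)$. Letting $n\to\infty$ and then $\eta\to0$, we obtain
\[
\big(\|\nabla m_n(T)\|^2-\|\nabla m(T)\|^2\big)_+\to0\quad\text{in probability.}
\]
Together with $m_n(T)\to m(T)$ in $L^2$, this gives convergence in $H^1$ in probability.
\end{proof}

\subsection{Faedo--Galerkin approximation}

The next lemma allows the control to be changed after a given time.

\begin{lemma}\label{lem:restart}
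Assume (L1) and (L2). Let $\pi$ be admissible and $\delta\in(0,T)$. Let $\lambda'$ be a relaxed control on the same filtered space, equal to $\lambda$ on $[0,\delta]$, with $\E\int\kappa^pd\lambda'<\infty$. Then some filtered space carries a copy of $(m,\lambda,\lambda',W)$ and a process $m'$ such that $(m,\lambda,W)$ and $(m',\lambda',W)$ are admissible and $m'=m$ on $[0,\delta]$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:restart} and Theorem \ref{thm:sol}]
Let $P_N$ be the projection onto the first $N$ Neumann eigenfunctions. On $[\delta,T]$, consider \eqref{eq} with control $\lambda'$, with $P_N$ applied to all coefficients, and with initial value $P_Nm(\delta)$. By (L2), the coefficients are locally Lipschitz, with constants that are a.s.\ integrable in time. So there is a local solution $m^N$.

The projection $P_N$ is orthogonal in both $L^2$ and $H^1$. Hence It\^o's formula gives the inequality for $dz$ in the proof of Lemma \ref{lem:mom}. It also gives \eqref{EI} for all $\delta\le s\le t$, because
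\[
\ip{m\times\Delta m}{\Delta m}=0,\qquad\ip{(1+|m|^2)m}{\Delta m}\le0,\qquad-2\ip f{\Delta m}\le\|\Delta m\|^2+\ell .
\]
The initial value has the moments listed in Lemma \ref{lem:mom}. So $m^N$ is global and satisfies the bounds of that lemma on $[\delta,T]$, uniformly in $N$.

Now follow the proof of Proposition \ref{prop:comp}(1),(2), carrying along $(m,\lambda,\lambda',W)$ and the $H^1$-valued variable $m(\delta)$. For large $N$ the projections disappear when the equation is tested with a fixed eigenfunction. Since $P_Nm(\delta)\to m(\delta)$ in $H^1$, the limit also satisfies \eqref{EI} with $s=\delta$. Extend it by $m$ on $[0,\delta]$. For $s\le\delta\le t$, we obtain \eqref{EI} by adding the inequalities on $[s,\delta]$ and $[\delta,t]$.

The same argument with $\delta=0$ and initial value $P_Nm_0$ proves Theorem \ref{thm:sol}.
\end{proof}

\section{Existence of an Optimal Control}

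\begin{proof}[Proof of Theorem \ref{thm:opt}]
We prove that, for every $c_0<\infty$,
\begin{equation}\label{level}
\text{the laws of the admissible tuples with }\J\le c_0\text{ form a compact set.}
\end{equation}
The theorem follows by intersecting these sets over $c_0>\Lambda$.

Let $\J(\pi_n)\le c_0$. By (F1), $K(\pi_n)$ is bounded. By Proposition \ref{prop:comp} and Skorohod's theorem, we may assume that a subsequence converges a.s.\ to an admissible $\pi$. Lemma \ref{lem:lsc} with $\mathsf E=H^1$, and Fatou's lemma, show that the expected running cost is lower semicontinuous along this sequence.

In the subcritical case, the same holds for the terminal cost by Proposition \ref{prop:comp}(3). Otherwise $\Psi$ is weakly lower semicontinuous. Then $\Psi+\varepsilon\|\cdot\|_{H^1}$, extended by $\infty$, is lower semicontinuous on $L^2$. Fatou's lemma and Lemma \ref{lem:mom} give
\[
\E\Psi(m(T))\le\liminf_n\E\Psi(m_n(T))+C\varepsilon .
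\]
In both cases $\J(\pi)\le c_0$, which proves \eqref{level}.
\end{proof}

\section{Approximation by Ordinary Controls}

\begin{proof}[Idea of the proof of Theorem \ref{thm:exact}]
Pathwise uniqueness is available from every positive time (Proposition \ref{prop:uniq}). So we keep the relaxed control on $[0,\delta]$ and replace it afterwards by a rapidly oscillating ordinary control. A category argument then removes the initial interval.
\end{proof}

\begin{lemma}\label{lem:chat}
Under the hypotheses of Theorem \ref{thm:exact}, let $\pi$ be admissible and $\delta\in(0,T)$. There are admissible $\pi_n$ whose controls are Dirac masses on $(\delta,T]$, whose laws converge to that of $\pi$, and for which $\J(\pi_n)\to\J(\pi)$.
\end{lemma}

\begin{proof}
\textbf{Step 1: The controls.} There is a Borel map $\Phi:\mathcal P(\U)\times[0,1)\to\U$ such that $\Phi(q,\cdot)$ sends Lebesgue measure to $q$ \cite[Lemma 3.22]{Ka}. Enlarge the filtered space by an independent uniform variable $\vartheta\in[0,1)$, known at time $0$. Writing $\{\cdot\}$ for the fractional part, put
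\[
q^n_t=q_t\quad(t\le\delta),\qquad q^n_t=\delta_{\Phi(q_t,\{nt+\vartheta\})}\quad(t>\delta).
\]
For each $t$, the variable $\{nt+\vartheta\}$ is uniform and independent of $(m,q)$. Hence, for every Borel $g\ge0$,
\begin{equation}\label{same}
\E\int g(t,m(t),v)\,d\lambda_n=\E\int g(t,m(t),v)\,d\lambda .
\end{equation}
In particular, $\E\int\kappa^pd\lambda_n=K(\pi)$.

For every $\gamma\in L^1((\delta,T)\times(0,1))$ we have
\[
\int_0^1\Big|\int_\delta^T\gamma(t,\{nt+\vartheta\})\,dt-\int_\delta^T\!\!\int_0^1\gamma(t,s)\,ds\,dt\Big|\,d\vartheta\longrightarrow0 .
\]
This is clear for continuous $\gamma$. The general case follows by density, since the left side is a seminorm bounded by $2\|\gamma\|_{L^1}$. Apply it, for fixed $\omega$, to $\gamma(t,s)=\psi(\Phi(q_t,s),t)$ with $\psi$ continuous. It follows that $\lambda_n\to\lambda$ in probability.

\textbf{Step 2: The states.} Lemma \ref{lem:restart} gives a state $m_n$ for the control $\lambda_n$, with $m_n=m$ on $[0,\delta]$. The probability space may depend on $n$, but only the joint laws of $(m,\lambda,m_n,\lambda_n,W)$ will matter. By Proposition \ref{prop:comp}, these laws are tight.

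By Step 1, every limit has the form $(m,\lambda,m',\lambda,W)$. The two states are admissible on a common filtered space and agree on $[0,\delta]$. By (L3), their forces belong to $L^p(0,T;L^r)$. By (L2), they satisfy $\|f-f'\|\le k\|m-m'\|$ with $k(t)=\int\kappa(t,v)\,q_t(dv)$. Proposition \ref{prop:uniq} gives $m'=m$.

Thus $\|m_n-m\|_{X_T}\to0$ in probability. Applying Proposition \ref{prop:comp}(3) to both pairs, along Skorohod representations of subsequences, we also get $\|m_n(T)-m(T)\|_{H^1}\to0$ in probability.

\textbf{Step 3: The costs.} For $\kappa(t,v)<\infty$, put
\[
o_\eta(t,m,v)=1\wedge\sup_{\|m'-m\|_{H^1}<\eta}|F(t,m',v)-F(t,m,v)| .
\]
By (F2), this function is Borel and decreases to $0$ as $\eta\to0$. By \eqref{same}, $\E\int o_\eta(t,m(t),v)\,d\lambda_n$ does not depend on $n$, and it tends to $0$ with $\eta$. Together with Step 2, this shows that
\[
F(t,m_n(t),v)-F(t,m(t),v)\to0
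\]
in measure with respect to $\lambda_n(dv,dt)\,d\mathbb P$.

The difference is bounded by $C(\kappa^p+\|m\|_{H^1}^{p/2}+\|m_n\|_{H^1}^{p/2})$. This bound is uniformly integrable: the distribution of $\kappa^p$ does not depend on $n$ by \eqref{same}, and $a>p/2$ in Lemma \ref{lem:mom}. Using \eqref{same} with $g=F$, we conclude that the running costs converge. The terminal costs converge by Step 2, (F2) and Lemma \ref{lem:mom}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Choose continuous functions $\varphi_j:\U\to[0,1]$ that separate points, and put
\[
D(\lambda)=\sum_{j\ge1}2^{-j}\int_0^T\Big[\int\varphi_j^2\,dq_t-\Big(\int\varphi_j\,dq_t\Big)^2\Big]dt .
\]
Then $D\ge0$, and $D(\lambda)=0$ exactly when $q_t$ is a Dirac mass for a.e.\ $t$. If $q_t$ is a Dirac mass for $t>\delta$, then $D(\lambda)\le\delta$.

If $\lambda_n\to\lambda$, then $\int\varphi_j\,dq^n_t\rightharpoonup\int\varphi_j\,dq_t$ in $L^2(0,T)$, and likewise for $\varphi_j^2$. So $D$ is bounded and upper semicontinuous on $\mathcal Y$. Consequently, $\E D$ is upper semicontinuous as a function of the law.

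Let $\pi$ be admissible. Its cost is finite by (F2) and Lemma \ref{lem:mom}. Fix $c_0>\J(\pi)$, and let $\mathcal K$ be the closure of the set of admissible laws with $\J<c_0$. By \eqref{level}, $\mathcal K$ is a compact metrizable set of admissible laws with $\J\le c_0$.

For each $j$, the set $\{\E D<1/j\}$ is open in $\mathcal K$. It is dense by Lemma \ref{lem:chat}, applied with $\delta<1/j$ to the tuples with $\J<c_0$. By Baire's theorem, $\{\E D=0\}$ is dense in $\mathcal K$. So the law of $\pi$ is a limit of laws with ordinary controls and cost at most $c_0$.

Let $c_0\downarrow\J(\pi)$ and take a diagonal sequence $\pi_n$. Then $\limsup\J(\pi_n)\le\J(\pi)$, and \eqref{level} gives $\J(\pi)\le\liminf\J(\pi_n)$.
\end{proof}

\section{A Relaxation Gap in Dimension Three}\label{s:gap}

\begin{proof}[Idea of the proof of Theorem \ref{thm:gap}]
A relaxed control can hold the state at $e_3$ until time $T/2$, but no ordinary control can reach $e_3$ at that time. From this state a singular force is switched on, and it amplifies a transverse mode out of zero. From any other state the force stays bounded, and the magnetization remains parallel to $e_3$.
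\end{proof}

Write $m=(w,a)\in\mathbb C\times\R$. From now on $a$ denotes this third component. Then
\begin{equation}\label{cross}
m\times\Delta m=\big(i(a\Delta w-w\Delta a),\ \operatorname{Im}(\bar w\Delta w)\big).
\end{equation}

\subsection{An unstable profile}

\begin{lemma}\label{lem:prof}
There are a real function $\alpha$ with $\alpha-1\in C_c^\infty(\R^3)$, a number $\mu$ with $\operatorname{Re}\mu>1$, and a Schwartz function $\Theta:\R^3\to\mathbb C$ with $\Theta(0)\ne0$, such that
\begin{equation}\label{prof}
\mu\Theta-\tfrac12\xi\cdot\nabla\Theta=(1+i\alpha)\Delta\Theta-i\Theta\Delta\alpha .
\end{equation}
\end{lemma}

\begin{proof}
Put $b=1+i\alpha$, $\Theta=bV$ and $\nu=\mu+3/2$. Then \eqref{prof} reads $\nu bV=\operatorname{div}(b^2\nabla V+\frac12\xi bV)$. For radial functions of $\varrho=|\xi|$, this is the system
\begin{equation}\label{ode}
P=\varrho^2\big(b^2V'+\tfrac12\varrho bV\big),\qquad P'=\nu\varrho^2bV .
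\end{equation}
Choose a smooth radial function $\psi$, positive for $\varrho<1$ and zero for $\varrho\ge1$, with $\int_0^1s^2\psi(s)\,ds=1/2$. Set
\[
\alpha(\varrho)=1-\varepsilon^{-2}\psi(\varrho/\varepsilon).
\]
All limits below are taken as $\varepsilon\to0$, uniformly for $|\nu-4|\le1$.

\textbf{The region $\varrho\le\varepsilon$.} In terms of $s=\varrho/\varepsilon$ and $Q=P/\varepsilon$, the regular solution of \eqref{ode} satisfies
\[
Q(s)=\nu\int_0^s\sigma^2\varepsilon^2bV\,d\sigma,\qquad
V(s)=1+\int_0^s\Big(\frac{Q}{\sigma^2b^2}-\frac{\varepsilon^2\sigma V}{2b}\Big)d\sigma .
\]
Here $\varepsilon^2b=\varepsilon^2(1+i)-i\psi$ is bounded, $|1/b|\le1$, and $1/b\to0$ pointwise on $[0,1)$. Picard iteration gives a solution that is holomorphic in $\nu$, with $|V|\le C$ and $|Q|\le Cs^3$ uniformly in $\varepsilon$. By dominated convergence, $V\to1$ uniformly and $Q(1)\to-i\nu/2$.

\textbf{The region $\varrho\ge\varepsilon$.} Here $b=b_0:=1+i$. Put
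\[
Y(\varrho)=\int_0^\infty s^{2\mu+1}\exp\Big(-\frac{(\varrho+s)^2}{4b_0}\Big)ds .
\]
The function $t^{\mu+1/2}Y(x/\sqrt t)$ is a superposition of heat kernels for $\partial_t-b_0\partial_x^2$. Therefore $b_0Y''+\frac12\varrho Y'=(\mu+\frac12)Y$, which means that $Y(\varrho)/\varrho$ solves \eqref{prof} in this region.

Since $\operatorname{Re}(1/b_0)>0$, $Y$ and its derivatives decay rapidly as $\varrho\to\infty$. Moreover, $Y$ is holomorphic in $\mu$, and $Y(0)=\frac12(4b_0)^{\mu+1}\Gamma(\mu+1)\neq0$, where $\Gamma$ is Euler's function. For this solution, the value of $P/(\varepsilon V)$ at $\varrho=\varepsilon$ is
\[
b_0^2\Big(\frac{\varepsilon Y'(\varepsilon)}{Y(\varepsilon)}-1\Big)+\frac{\varepsilon^2b_0}2\longrightarrow-b_0^2=-2i .
\]

\textbf{Matching.} For small $\varepsilon$, the difference between the inner and outer values of $P/(\varepsilon V)$ is holomorphic in $\nu$. It converges to $-i\nu/2+2i$, which vanishes at $\nu=4$. By Hurwitz's theorem, it has a zero with $|\nu-4|<1$ when $\varepsilon$ is small. Then $\operatorname{Re}\mu>3/2$. For this $\nu$, the inner solution continues as a multiple of the outer one. The resulting $\Theta$ is a $C^1$ weak solution of \eqref{prof}, so it is smooth by elliptic regularity. Finally, $\Theta(0)=b(0)\ne0$.
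\end{proof}

\subsection{Proof of Theorem \ref{thm:gap}}

\textbf{Step 1: A reference path.} We may assume $0\in\Oo$. Choose $\chi\in C_c^\infty(\Oo)$ equal to $1$ near $0$. Put $t_0=T/2$ and $\tau=t-t_0$. Define $m^*=(w^*,a^*)$ by $m^*=e_3$ for $t\le t_0$, and by
\[
w^*=\chi(x)\,\tau^\mu\,\Theta(x/\sqrt\tau),\qquad a^*=1+\chi(x)\big(\alpha(x/\sqrt\tau)-1\big)\qquad(t>t_0).
\]
By scaling, $\|m^*-e_3\|_{H^1}\le C\tau^{1/4}$ and $\|m^*\|_{H^2}+\|\partial_tm^*\|\le C\tau^{-1/4}$. So $m^*$ is bounded and satisfies \eqref{class}. Also $\|w^*(t)\|\ge c\,\tau^{\operatorname{Re}\mu+3/4}$.

For $t>t_0$, let
\[
(g_\perp,g_3)=\partial_tm^*-\Delta m^*-m^*\times\Delta m^*+(1+|m^*|^2)m^* .
\]
By \eqref{cross} and \eqref{prof}, $g_\perp=(1+|m^*|^2)w^*$ near $x=0$. Outside a fixed neighbourhood of $0$, both sides are $O(\tau^N)$ for every $N$. In $g_3$, the only unbounded terms are $\partial_ta^*$ and $\Delta a^*$. With $\gamma=1-\frac3{2r}$, scaling now gives
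\begin{equation}\label{gb}
\|g_3(t)\|_{L^r}+\frac{\|g_\perp(t)\|_{L^r}}{\|w^*(t)\|}\le C\tau^{-\gamma}.
\end{equation}
The hypothesis $2/p+3/r>2$ says exactly that $\gamma p<1$. Fix $\beta>0$ with $(\gamma+\beta)p<1$.

\textbf{Step 2: The control problem.} Choose a smooth real function $\phi\not\equiv0$ with $|\phi|\le1$ and $\int_\Oo\phi=0$. For $m=(w,a)$ and $v=\pm1$, define
\[
L(t,m,v)=\begin{cases}
(0,\ 2+v\phi),&t\le t_0,\\[4pt]
\Big(\dfrac{\operatorname{Re}\int_\Oo w\,\overline{w^*(t)}}{\|w^*(t)\|^2}\,g_\perp(t),\ \ \big(1-\tau^{-\beta}\|a-a^*(t)\|\big)_+\,g_3(t)\Big),&t>t_0.
\end{cases}
\]
By \eqref{gb}, (L1)--(L3) hold with $\kappa(t)=C(1+1_{t>t_0}\tau^{-\gamma-\beta})$, and $\kappa\in L^p(0,T)$. Put
\[
F=\kappa(t)^p,\qquad\Psi(m)=\big(1-\|w\|/\|w^*(T)\|\big)_+ .
\]
These satisfy (F1) and (F2).

The path $m^*$ solves \eqref{eq} with $q_t=\frac12(\delta_{-1}+\delta_1)$. It is admissible by Remark \ref{rem:E}, and $\Psi(m^*(T))=0$. Hence $\Lambda=\int_0^T\kappa^p$, and this value is attained. Admissible tuples with ordinary controls exist by Theorem \ref{thm:sol}. It remains to show that each of them has $w(T)=0$ a.s. Since $h=0$, we argue path by path.

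\textbf{Step 3: Bounded forces create no transverse component.} Let $m$ satisfy \eqref{class} and solve \eqref{eq} with force $f=(f_\perp,f_3)$. Suppose that $f_3$ is bounded on $[0,t_1]\times\Oo$ and that $\|f_\perp\|\le\kappa\|w\|$. Let $\bar a$ solve the scalar Neumann problem
\[
\partial_t\bar a=\Delta\bar a-(1+\bar a^2)\bar a+f_3,\qquad\bar a(0)=1 .
\]
The maximum principle bounds $\bar a$. Duhamel's formula and \eqref{heat} then bound $\nabla\bar a$. For $n=m-\bar ae_3$, integration by parts gives
\[
\ip{m\times\Delta m}n=\int_\Oo\operatorname{Im}(\bar w\nabla w)\cdot\nabla\bar a\le C\|n\|\,\|\nabla n\| .
\]
The cubic term is monotone, so $\frac d{dt}\|n\|^2\le(C+2\kappa)\|n\|^2$. Therefore $m=\bar ae_3$ on $[0,t_1]$.

\textbf{Step 4: Ordinary controls.} Let $m$ be a solution for a control with $u(t)\in\{-1,1\}$. By Step 3, $m=(1+\zeta)e_3$ on $[0,t_0]$, where
\[
\partial_t\zeta=\Delta\zeta-4\zeta-\zeta^2(3+\zeta)+u\phi,\qquad\zeta(0)=0 .
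\]
The constants $\pm1$ are barriers, so $|\zeta|\le1$. Also $\zeta\not\equiv0$, because $u\phi\not\equiv0$. Integrating over $\Oo$ and in time, we find
\[
e^{4t_0}\int_\Oo\zeta(t_0)=-\int_0^{t_0}\!\!\int_\Oo e^{4t}\zeta^2(3+\zeta)<0 .
\]
Hence $a(t_0)\ne a^*(t_0)$. Both functions are continuous in $L^2$, so the factor $(1-\tau^{-\beta}\|a-a^*\|)_+$ vanishes for small $\tau>0$. Since $g_3$ is bounded away from $\tau=0$, the force $f_3$ is bounded on $[0,T]\times\Oo$. Step 3 with $t_1=T$ gives $w\equiv0$. Thus $\Psi(m(T))=1$ and $\Lambda_\ord=\Lambda+1$.\qed

\appendix
\section{Continuity and Pathwise Uniqueness for Positive Times}\label{s:app}

In this appendix $p>2$ and $r\ge2$ satisfy \eqref{sub}. A \emph{solution} is an adapted process that satisfies \eqref{class} and \eqref{eq}, with a progressively measurable force $f$ that belongs to $L^p(0,T;L^r)$ a.s. The energy inequality is not assumed. Constants in pathwise estimates may depend on $\omega$.

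\begin{proposition}\label{prop:cont}
Almost surely, every solution is continuous on $(0,T]\times\overline\Oo$ and belongs to $C((0,T];H^1)$. If $m_0\in L^\infty$, it is also bounded on $[0,T]\times\Oo$.
\end{proposition}

\begin{proof}
\textbf{Step 1: Boundedness and small dissipation.} The function $\xi\mapsto(1+|\xi|^2)^{1/2}$ has Hessian at least $(1+|\xi|^2)^{-3/2}I$, and its gradient is parallel to $\xi$. Apply It\^o's formula to $\rho=(1+|m|^2)^{1/2}$ at a.e.\ $x$. The precession term drops out, and the It\^o corrections add up to at most $|h|^2/2$. Thus
\[
d\rho\le\big(\Delta\rho-\rho^{-3}|\nabla m|^2+|f|+C\big)dt+\sigma\,dW,\qquad\sigma=m\cdot h/\rho,\qquad\partial_\nu\rho=0 .
\]
Since $S(t)$ preserves positivity, it follows that
\begin{equation}\label{mild}
\rho(t)+\int_0^tS(t-s)\big(\rho^{-3}|\nabla m|^2\big)ds\le S(t)\rho(0)+\int_0^tS(t-s)(|f|+C)\,ds+Z(t),
\end{equation}
where $Z(t)=\int_0^tS(t-s)\sigma\,dW$.

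The first term on the right is bounded for $t\ge\delta>0$, and for all $t$ if $m_0\in L^\infty$. The second is bounded by \eqref{heat} and H\"older's inequality, because $d/(2r)<1-1/p$. For the third we use the factorization formula \cite{DZ}:
\[
Z(t)=c\int_0^t(t-s)^{-3/4}S(t-s)\tilde Z(s)\,ds,\qquad\tilde Z(s)=\int_0^s(s-s')^{-1/4}S(s-s')\sigma\,dW(s').
\]
As $|S(t)\sigma|\le\|h\|_{L^\infty}$, BDG gives $\tilde Z\in L^{12}(\Omega\times(0,T)\times\Oo)$. By \eqref{heat} and H\"older's inequality, $\|Z(t)\|_{L^\infty}\le C\|\tilde Z\|_{L^{12}((0,T)\times\Oo)}$. So $Z$ is a.s.\ bounded.

This proves that $m$ is bounded on $[\delta,T]\times\Oo$, and it proves the last assertion. The drift then lies in $L^2(\delta,T;L^2)$. The continuity theorem of \cite{KR}, for the triple $H^2_N\subset H^1\subset L^2$, gives $m\in C([\delta,T];H^1)$.

The integral on the left of \eqref{mild} is essentially bounded on $[\delta,T]\times\Oo$. By Fatou's lemma it is lower semicontinuous, so it is finite at \emph{every} point $(t_0,x_0)\in(0,T]\times\overline\Oo$. The lower bound in \eqref{heat} now gives, for all $\eta\in(0,1)$ and $k\ge1$,
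\begin{equation}\label{small}
\lim_{\varrho\to0}\ \varrho^{-d}\int_{t_0-\varrho^2}^{t_0-\eta\varrho^2}\!\!\int_{\Oo\cap B_{k\varrho}(x_0)}|\nabla m|^2=0 .
\end{equation}
Indeed, this expression is at most a constant times the tail of a convergent integral.

\textbf{Step 2: Removing the noise.} Let $\mathsf h(x)$ be the skew matrix $\xi\mapsto\xi\times h(x)$. Put
\[
R=e^{-W(t)\mathsf h(x)}\in SO(3),\qquad y=Rm-Wh,\qquad A(\xi)\xi'=\xi'+\xi\times\xi' .
\]
Since $Rh=h$, It\^o's formula gives $\partial_ty=R\big(\operatorname{div}(A(m)\nabla m)+f-(1+|m|^2)m\big)$. Using $RA(m)=A(Rm)R$, we obtain, for $\varphi\in H^1$,
\begin{equation}\label{weak}
\ip{\partial_ty}\varphi=-\ip{A(y+Wh)\nabla y+B}{\nabla\varphi}+\ip H\varphi ,
\end{equation}
where
\[
B_j=A(Rm)\big(W\partial_jh-(\partial_jR)m\big),\qquad H=R\big(f-(1+|m|^2)m\big)-\sum_j(\partial_jR)A(m)\partial_jm .
\]
Fix $\omega$. On $[\delta,T]\times\Oo$, the functions $y$ and $B$ are bounded and $\partial_ty\in L^2$. Moreover,
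\[
|\nabla y|\le|\nabla m|+C,\qquad|H|\le C(1+|\nabla y|+|f|).
\]
It suffices to prove that $y$ is continuous near a given point $z_0=(t_0,x_0)$, where $t_0>\delta$.

If $x_0\in\partial\Oo$, pass to boundary normal coordinates and reflect $y$ evenly. The metric has no mixed normal--tangential entries, so its even reflection is Lipschitz. For both interior and boundary points we thus obtain, on a ball about $x_0$,
\begin{equation}\label{loc}
\mathsf g\,\partial_ty=\partial_i\big(a^{ij}A(y+Wh)\partial_jy+B_i\big)+H .
\end{equation}
Here $\mathsf g(x)>0$ and the symmetric positive definite matrix $a^{ij}(x)$ are Lipschitz. The new $B$ and $H$ obey the same bounds as before. The system is strongly parabolic, since $a^{ij}A(\xi)\partial_jy\cdot\partial_iy=a^{ij}\partial_jy\cdot\partial_iy$.

\textbf{Step 3: Decay of the excess.} For $z=(t,x)$, let $Q_\varrho(z)=(t-\varrho^2,t)\times B_\varrho(x)$, and let $y_{z,\varrho}$ be the mean of $y$ on this cylinder. Fix $0<\beta<\min(1,2-2/p-d/r)$ and put
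\[
\mathcal E(z,\varrho)=\Big(\frac1{|Q_\varrho|}\int_{Q_\varrho(z)}|y-y_{z,\varrho}|^2\Big)^{1/2}+\varrho^\beta .
\]
We claim that there are $\theta\in(0,1/4)$ and $\varepsilon>0$ such that
\begin{equation}\label{decay}
\mathcal E(z,\varrho)\le\varepsilon\quad\Longrightarrow\quad\mathcal E(z,\theta\varrho)\le\tfrac12\mathcal E(z,\varrho)
\end{equation}
for all $z$ in a small compact neighbourhood of $z_0$ in $\{t\le T\}$.

Let $\theta$ be chosen below, and suppose that the conclusion fails at $(z_n,\varrho_n)$, where $\mathcal E_n=\mathcal E(z_n,\varrho_n)\to0$. The functions
\[
y_n(s,\xi)=\mathcal E_n^{-1}\big(y(t_n+\varrho_n^2s,x_n+\varrho_n\xi)-y_{z_n,\varrho_n}\big)
\]
have mean square at most $1$ on $Q_1$. They solve the rescaled system \eqref{loc}, with lower order terms satisfying
\[
|B_n|\le C\varrho_n^{1-\beta},\qquad|H_n|\le C\varrho_n|\nabla y_n|+H_n',\qquad\|H_n'\|_{L^2(Q_1)}\le C\varrho_n^{2-2/p-d/r-\beta}.
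\]
The leading coefficients are bounded. Along a subsequence they converge in measure to constants, because $\mathcal E_ny_n\to0$ in $L^2$ and $Wh$ is continuous.

Testing with $y_n$ times the square of a cut-off function bounds $\nabla y_n$ in $L^2(Q_{1/2})$. The equation then bounds $\partial_sy_n$ in $L^2(-\frac14,0;H^{-1}(B_{1/2}))$. By the Aubin--Lions lemma, a subsequence converges in $L^2(Q_{1/2})$. The limit solves a homogeneous strongly parabolic system with constant coefficients. By interior estimates, its oscillation on $Q_\theta$ is at most $C_0\theta$, where $C_0$ depends only on the bounds for the coefficients. Hence
\[
\limsup_n\mathcal E(z_n,\theta\varrho_n)/\mathcal E_n\le C_0\theta+\theta^\beta .
\]
Choosing $\theta$ with $C_0\theta+\theta^\beta<1/2$ gives a contradiction. This proves \eqref{decay}.

\textbf{Step 4: Every point has small excess.} The functions $y_\varrho(s,\xi)=y(t_0+\varrho^2s,x_0+\varrho\xi)$ are uniformly bounded. By \eqref{small}, $\nabla y_\varrho\to0$ in $L^2((-1,-\eta)\times B_1)$ for every $\eta>0$. By \eqref{loc}, $\partial_sy_\varrho\to0$ in $L^2(-1,-\eta;H^{-1}(B_1))$. So every sequence $\varrho\to0$ has a subsequence along which $y_\varrho$ converges to a constant on each of these cylinders. By boundedness, the convergence holds in $L^2(Q_1)$. Therefore $\mathcal E(z_0,\varrho)\to0$.

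Fix $\varrho$ with $\mathcal E(z_0,\varrho)<\varepsilon$. By continuity in $z$, the same inequality holds near $z_0$. Iterating \eqref{decay} gives $\mathcal E(z,\theta^j\varrho)\le2^{-j}\varepsilon$ there. The continuous functions $z\mapsto y_{z,\theta^j\varrho}$ therefore converge uniformly. By Lebesgue's differentiation theorem, their limit equals $y$ a.e. Since $y\in C([0,T];L^2)$, this continuous version represents $y(t)$ for every $t$ near $t_0$.
\end{proof}

\begin{proposition}\label{prop:uniq}
Let $m$ and $m'$ be solutions on the same filtered space, with the same Wiener process. Suppose that their forces satisfy $\|f-f'\|\le k(t)\|m-m'\|$, with $k\in L^1(0,T)$ a.s. If $m(\delta)=m'(\delta)$ for some $\delta>0$, then $m=m'$ on $[\delta,T]$ a.s.
\end{proposition}

\begin{proof}
Fix $\omega$ and work on $[\delta,T]\times\overline\Oo$, where both solutions are continuous. Define $y$ and $y'$ as above, and let $w=y'-y=R(m'-m)$. Write $I=A(y+Wh)\nabla y+B$ for the flux in \eqref{weak}. Then
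\[
I'-I=A(y'+Wh)\nabla w+w\times\nabla y+B'-B,\qquad|B'-B|\le C|w| .
\]
Consequently, pointwise,
\begin{equation}\label{diff}
\begin{gathered}
(I'-I)\cdot\nabla w\ge|\nabla w|^2-C(1+|\nabla y|)|w||\nabla w|,\\
|I'-I|+|H'-H-R(f'-f)|\le C\big(|\nabla w|+(1+|\nabla y|)|w|\big).
\end{gathered}
\end{equation}

Let $N\ge1$. Since $y$ is continuous, there is a smooth $\bar y$ such that $\psi=y-\bar y$ satisfies $|\psi|\le1/N$. The weight $\chi=1+N|\psi|^2$ then satisfies $1\le\chi\le2$ and $|\nabla\chi|\le2|\nabla\psi|$. Also $|\nabla y|\le|\nabla\psi|+C_N$. Below, $C_1$ and $C_2$ do not depend on $N$.

The functions $y$ and $y'$ are bounded and have time derivatives in $L^2$. So $\chi w$ and $|w|^2\psi$ are valid test functions in \eqref{weak}, and
\[
\frac12\frac d{dt}\int_\Oo\chi|w|^2=\ip{\partial_tw}{\chi w}+N\ip{\partial_t\psi}{|w|^2\psi}.
\]
By \eqref{weak}, \eqref{diff} and Young's inequality,
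\[
\ip{\partial_tw}{\chi w}\le-\tfrac34\|\nabla w\|^2+C_1\int_\Oo|\nabla\psi|^2|w|^2+(C_N+2k)\|w\|^2 .
\]
For the second term, note that $|I-A(y+Wh)\nabla\psi|\le C_N$ and $N|\psi|\le1$. Hence
\begin{align*}
N\ip{\partial_t\psi}{|w|^2\psi}
&\le-N\int_\Oo|\nabla\psi|^2|w|^2+C\int_\Oo(|\nabla\psi|+C_N)|w||\nabla w|\\
&\qquad+\int_\Oo\big(C_N|\nabla\psi|+C_N+|f|\big)|w|^2\\
&\le(C_2-N)\int_\Oo|\nabla\psi|^2|w|^2+\tfrac14\|\nabla w\|^2+C_N\|w\|^2+\int_\Oo|f||w|^2 .
\end{align*}
The Gagliardo--Nirenberg inequality gives
\[
\int_\Oo|f||w|^2\le C\|f\|_{L^r}\|w\|^{2-d/r}\|w\|_{H^1}^{d/r}\le\tfrac14\|w\|_{H^1}^2+C\|f\|_{L^r}^{2r/(2r-d)}\|w\|^2 ,
\]
and $2r/(2r-d)<p$ by \eqref{sub}.

Choose $N\ge C_1+C_2$. Then $\frac d{dt}\int\chi|w|^2\le\tilde k(t)\int\chi|w|^2$ with $\tilde k\in L^1(\delta,T)$. Since $w(\delta)=0$, Gronwall's inequality gives $w=0$.
\end{proof}

\end{document}
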